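# Mixing Points on a Circle with a Single Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge 3$ labeled dots lie on a circle, and at each step move a random dot to a uniform position between its neighbors. Randall and Winkler proved that the distances between successive dots mix in $\Omega(n^3)$ and $O(n^3\log n)$ steps. We give a short, self-contained proof of their theorem. The upper bound uses one coupling rule and one gambler's ruin estimate. A separate variance calculation shows that $n^3\log n$ is the true order.

## 1 Introduction

Coupling is among the most direct ways to prove that a Markov chain mixes rapidly. On a continuous state space it meets an obstacle, since two copies of a chain can approach each other forever without becoming equal. The usual remedy is to design two couplings, one that shrinks the difference and one that removes what is left.

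A basic example is the chain "$n$ dots on a circle" of Randall and Winkler [10]. It is the heat-bath dynamics for hard rods on a ring [8], and its gaps follow the energy exchange rule of Kipnis, Marchioro and Presutti [6]. In [10] the shrinking phase is analyzed by encoding about $n/2$ quadratic sums in an auxiliary chain, and the exact phase is taken from the same authors' work on the interval [11]. The lower bound requires another auxiliary chain, a spectral comparison and a concentration argument.

Later proofs also use two couplings. Smith [12] treated all Cayley graphs, with an auxiliary chain and a comparison of Dirichlet forms in the first phase and a non-Markovian coupling in the second. He also gave an elementary lower bound. Chen et al. [3] carried the two-stage scheme to all connected graphs. The first phase can be shortened by combining the variance inequality of Kim, Quattropani and Sau [5] with the Poincaré inequality for the cycle, but one must then still construct and analyze the second coupling.

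Here we prove that for every $n\ge3$ the mixing time $\tau$ of the gaps satisfies

$$\frac{n^3}{4\pi^2}<\tau\le 9n^3\ln n .$$

Our coupling follows the same rule at every step. Under this rule, the difference between the two copies is a conditional average of coalescing random walks, so it becomes small. Once it is small, it very probably follows such walks exactly, so it vanishes. Both conclusions come from the same gambler's ruin lemma. The proof tracks no quadratic quantities and needs no Poincaré inequality, comparison theorem or coupon collecting.

Several ingredients have precedents. Averaging a coalescing flow is an idea of Le Jan and Raimond [7], and random walk representations of this model appear in [3], [4] and [6]. Aldous and Fill [1] merge unmatched coordinates in the second stage of a coupling for the complete graph, and Pymar and Rivera [9] bound the mixing time of a discrete analogue by meeting times. Our contribution is the coupling, a continuous relative of inserting a ball in Pólya's urn, together with the observation that one estimate then does the work of both phases. The $\Omega(n^3)$ bound is Smith's eigenfunction argument in abbreviated form.

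At the end we remove the logarithmic gap, as the simulations cited in [8] suggest should be possible. This addition is not needed for the theorem of [10]. It uses Wilson's method [13], in the manner of Caputo, Labbé and Lacoin [2] for the interval.

## 2 $n$ Dots on a Circle

Let $n\ge3$, and number the dots clockwise on a circle of circumference 1, with indices read modulo $n$. *Gap* $i$ is the arc from dot $i$ to dot $i+1$, and $u_i$ is its length. The chain $X$ records only these lengths, so its state space is the simplex

$$S=\Big\{u\in\mathbb R^n:\ u_i\ge0,\ \sum_i u_i=1\Big\}.$$

For $\lambda\in[0,1]$, let $T_{k,\lambda}$ be the linear map of $\mathbb R^n$ that makes the replacement

$$(u_{k-1},u_k)\ \longmapsto\ (u_{k-1}+u_k)\,(\lambda,\,1-\lambda)$$

and fixes the other coordinates. A step of $X$ applies $T_{k,\lambda}$, where $k\in\{1,\dots,n\}$ and $\lambda\in[0,1]$ are independent and uniform. These maps preserve the sum of the coordinates, do not increase the $\ell^1$ norm, and satisfy

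$$T_{k,\lambda}=\lambda T_{k,1}+(1-\lambda)T_{k,0}. \tag{1}$$

**Theorem 1.** *The uniform distribution $\sigma$ on $S$ is stationary for $X$.*

*Proof.* Under $\sigma$, given all coordinates other than $u_{k-1}$ and $u_k$, the remaining length is divided uniformly between these two. A step at $k$ just repeats this division. ∎

We will also use the standard fact that under $\sigma$ the sum of two coordinates has density $(n-1)(n-2)x(1-x)^{n-3}$ on $[0,1]$. It gives

$$\mathrm E_\sigma\frac1{u_{k-1}+u_k}=n-1. \tag{2}$$

The *mixing time* $\tau$ is the first $t$ at which the total variation distance $\sup_A|\Pr(X(t)\in A)-\sigma(A)|$ is below $1/4$ for every initial state.

**Theorem 2.** *For every $n\ge3$, the mixing time of $X$ is at most $9n^3\ln n$.*

*Proof.* Start $X$ anywhere and let $Y$ be a stationary copy. Under any coupling, the probability that the two copies differ bounds the total variation distance of $X$ from $\sigma$.

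At each step both copies use the same $k$. Put

$$a=X_{k-1}+X_k,\qquad b=Y_{k-1}+Y_k,\qquad \ell=\min(a,b),\qquad L=\max(a,b),$$

and note that $b>0$ almost surely. The coupling rule is as follows.

> On the stick $[0,L]$, paint the segment $[p,\,p+L-\ell]$, where $p$ is uniform on $[0,\ell]$. Cut the stick at an independent uniform point. The copy with total $L$ takes the lengths of the left and right pieces as its new gaps $k-1$ and $k$. The other copy takes the *unpainted* lengths of those pieces.

The first copy plainly divides its total uniformly. So does the second. If the cut misses the paint, the unpainted length to its left is uniform on $[0,\ell]$. If the cut hits the paint, that length is $p$, which is still uniform because the chance of a hit does not depend on $p$.

Let $\mu$ be the fraction of the paint lying to the left of the cut. (When $a=b$ the paint is a single point, and $\mu$ is 1 or 0 according to its side.) The two copies' new gaps differ exactly by the paint, so the difference $W=X-Y$ changes to

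$$W'=T_{k,\mu}W .$$

Given the past and $k$, we have

$$\mathrm E\mu=\frac12,\qquad \Pr(0<\mu<1)=\frac{|a-b|}{\max(a,b)}. \tag{3}$$

The first identity holds because reflecting the stick exchanges $\mu$ and $1-\mu$. The second is the chance of hitting the paint.

Write $k_s,\mu_s$ for the values at step $s$. We now round each $\mu_s$ at random: given the entire run of $(X,Y)$, let $\xi_1,\xi_2,\ldots\in\{0,1\}$ be independent, with means $\mu_1,\mu_2,\dots$. These bits have no effect on the run. Given the run and the bits before step $s$, the index $k_s$ is uniform, and by (3) the bit $\xi_s$ is fair whatever $k_s$ may be. Unconditionally, therefore, the pairs $(k_s,\xi_s)$ are independent and uniform on $\{1,\dots,n\}\times\{0,1\}$.

**Lemma 1.** *Let $(k_1,\xi_1),\dots,(k_t,\xi_t)$ be independent and uniform on $\{1,\dots,n\}\times\{0,1\}$. Except with probability at most $\varepsilon:=ne^{-4t/n^3}$, the product $T_{k_t,\xi_t}\cdots T_{k_1,\xi_1}$ annihilates every vector whose coordinates sum to zero.*

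*Proof.* Each factor chooses a uniform gap and empties it into one of its two neighbors, chosen fairly. Place a token in each gap and let it travel with that gap's contents. If all the tokens finish together, then the product collects all coordinates into one, and the conclusion holds.

Consider two initially adjacent tokens, and let $D$ be the clockwise distance from the first to the second. Until they meet, a step moves at most one of them. Of the $2n$ equally likely moves, two increase $D$ by 1 and two decrease it by 1. Thus $D$ is a lazy gambler's ruin walk, started at 1 and stopped at $0$ or $n$. Each step multiplies the expectation of $\sin(\pi D/n)$ by

$$1-\frac2n+\frac2n\cos\frac\pi n=1-\frac4n\sin^2\frac{\pi}{2n}\le1-\frac4{n^3}.$$

This sine is nonnegative, and it is at least its initial value until the tokens meet. Hence they are still apart after $t$ steps with probability at most $e^{-4t/n^3}$. Now sum over the $n$ adjacent pairs. ∎

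We run the coupling for $2t$ steps and apply the lemma to each half. By (1) and the conditional independence of the bits,

$$W(t)=\mathrm E\big[\,T_{k_t,\xi_t}\cdots T_{k_1,\xi_1}W(0)\ \big|\ \text{the run of }(X,Y)\big].$$

The vector being averaged has $\ell^1$ norm at most 2, and by Lemma 1 it is nonzero with probability at most $\varepsilon$. So $\mathrm E\|W(t)\|_1\le2\varepsilon$.

At any later step we have $|a-b|\le\frac12\|W(t)\|_1$, because $W$ sums to zero and its norm never increases. Thus $\mathrm E|a-b|\le\varepsilon$. A number in $[0,1]$ is at most its square root, so (3), the Cauchy–Schwarz inequality and (2) give

$$\Pr(0<\mu_s<1)\le \mathrm E\sqrt{\frac{|a-b|}{b}}\le\sqrt{\mathrm E|a-b|\cdot \mathrm E\frac1b}\le\sqrt{n\varepsilon}\qquad(s>t).$$

If none of the steps $t+1,\dots,2t$ cuts the paint, then rounding changes nothing at those steps, and

$$W(2t)=T_{k_{2t},\xi_{2t}}\cdots T_{k_{t+1},\xi_{t+1}}W(t).$$

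By Lemma 1, the unconditional probability that the right side is nonzero is at most $\varepsilon$. A union bound now yields

$$\Pr\big(X(2t)\ne Y(2t)\big)\le\varepsilon+t\sqrt{n\varepsilon}\le(t+1)\,n\,e^{-2t/n^3}. \tag{4}$$

Take $t=\lceil4n^3\ln n\rceil$. Then $t+1\le4n^4$, so (4) is at most $4/n^3<1/4$. Hence $\tau\le2t\le9n^3\ln n$. ∎

For the lower bound it is enough to follow one linear function of the state, as in [12].

**Theorem 3.** *For every $n\ge3$, the mixing time of $X$ exceeds $n^3/(4\pi^2)$.*

*Proof.* A step from $u$ to $u'$ satisfies $\mathrm Eu_j'=u_j+\frac1{2n}(u_{j-1}-2u_j+u_{j+1})$. Put $c_j=\cos(2\pi j/n)$ and $\phi(u)=\sum_jc_ju_j$. Then

$$\mathrm E\phi(u')=(1-\gamma)\phi(u),\qquad\text{where }\ \gamma=\frac{1-\cos(2\pi/n)}n\le\frac{2\pi^2}{n^3}. \tag{5}$$

Start from $(0,\dots,0,1)$, where $\phi=1$. Since $|\phi|\le1$ on $S$ and $\mathrm E_\sigma\phi=0$, the mean of $\phi(X(t))$ is at most twice the total variation distance of $X(t)$ from $\sigma$. Therefore

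$$1-\gamma\tau\le(1-\gamma)^\tau=\mathrm E\phi(X(\tau))<\tfrac12,$$

and $\tau>1/(2\gamma)\ge n^3/(4\pi^2)$. ∎

This completes the proof of Randall and Winkler's theorem. Estimating the variance of $\phi$ as well, in the style of [2] and [13], supplies the missing logarithm.

**Theorem 4.** *As $n\to\infty$, the mixing time of $X$ is at least $(1-o(1))\,n^3\ln n/(4\pi^2)$. Consequently it is $\Theta(n^3\log n)$.*

*Proof.* Draw $Y(0)$ from $\sigma$. For each sign, obtain $Z^\pm(0)$ from $Y(0)$ by keeping the coordinates with $\pm c_j>0$ and setting the rest to zero. Apply the same steps $T_{k,\lambda}$ to all three vectors. Then $Y$ is stationary and $0\le Z^\pm(t)\le Y(t)$ coordinatewise. Since $\sum c_j=0$ and $\sum|c_j|\ge\sum c_j^2=n/2$, equation (5), which holds on all of $\mathbb R^n$, gives

$$\pm\mathrm E\phi(Z^\pm(t))\ge\tfrac14(1-\gamma)^t .$$

Let $V_t$ be the variance of $\phi(Z^\pm(t))$, for either sign. Under $\sigma$ the coordinates have variance at most $1/n^2$ and negative covariances. The retained $c_j$ all have the same sign, so $V_0\le1/n$.

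A step at $k$ changes $\phi(Z^\pm)$ by at most $|c_k-c_{k-1}|(Y_{k-1}+Y_k)$. The average of $(c_k-c_{k-1})^2$ over $k$ is $n\gamma$, and the density preceding (2) gives $\mathrm E(Y_{k-1}+Y_k)^2=6/(n(n+1))$. By (5) and the law of total variance,

$$V_{t+1}\le(1-\gamma)^2V_t+6\gamma/n,$$

so $V_t\le6/n$ for all $t$. Chebyshev's inequality now gives

$$\Pr\big(\pm\phi(Z^\pm(t))\le0\big)\le\frac{96}{n(1-\gamma)^{2t}}. \tag{6}$$

Dividing $Z^+$ and $Z^-$ by their conserved coordinate sums produces two copies of $X$ with random initial states, and does not change the sign of $\phi$. At time $\tau$, the probabilities that these copies assign to $\{\phi>0\}$ differ by less than $1/2$. The right side of (6) must therefore exceed $1/4$ at $t=\tau$, that is, $(1-\gamma)^{2\tau}<384/n$. Since $\gamma\sim2\pi^2/n^3$, the lower bound follows, and Theorem 2 gives the matching order. ∎

We remark that the proof of Theorem 2 uses the circle only in Lemma 1. Suppose the coordinates are indexed by the vertices of any connected graph on $n\ge3$ vertices, and each step redivides the total on a uniformly random edge. Then the first inequality of (4) holds with the same proof, where $\varepsilon$ is now the probability that the tokens on that graph have not all met by time $t$.

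## References

1. D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, Section 13.1.4.
2. P. Caputo, C. Labbé and H. Lacoin. Mixing time of the adjacent walk on the simplex. *Ann. Probab.* 48 (2020), 2449–2493.
3. Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao and M. Zhao. A tale of two walks: from Kac to KMP and back. arXiv:2609.38044 (2026).
4. A. De Masi, P. A. Ferrari and D. Gabrielli. Hidden temperature in the KMP model. arXiv:2310.01672 (2023).
5. S. Kim, M. Quattropani and F. Sau. Spectral gap of the KMP and other stochastic exchange models on arbitrary graphs. arXiv:2505.02400 (2025).
6. C. Kipnis, C. Marchioro and E. Presutti. Heat flow in an exactly solvable model. *J. Stat. Phys.* 27 (1982), 65–74.
7. Y. Le Jan and O. Raimond. Flows, coalescence and noise. *Ann. Probab.* 32 (2004), 1247–1315.
8. Z. Lei and W. Krauth. Mixing and perfect sampling in one-dimensional particle systems. arXiv:1806.06786 (2018).
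9. R. Pymar and N. Rivera. Mixing of the symmetric beta-binomial splitting process on arbitrary graphs. arXiv preprint (2023).
10. D. Randall and P. Winkler. Mixing points on a circle. In *Proc. APPROX/RANDOM 2005*, Lecture Notes in Computer Science 3624, 426–435.
11. D. Randall and P. Winkler. Mixing points on an interval. In *Proc. ALENEX/ANALCO 2005*, 218–221.
12. A. Smith. Analysis of convergence rates of some Gibbs samplers on continuous state spaces. *Stochastic Process. Appl.* 123 (2013); arXiv:1108.5415.
13. D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* 14 (2004), 274–325.
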